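# Anchored votes converge to the Bayes posterior: self-training under distribution shifts without independence assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal ensembles of confident pseudo labels make self-training more accurate, better calibrated and less prone to collapse. Their existing guarantee treats successive predictions as independent, although each prediction trains the model that makes the next one. We analyze the actual feedback loop for a prototype classifier on a shifted $K$-class Gaussian mixture, with sample size proportional to dimension and the same sample reused indefinitely. Below the first phase transition of the model, a running average of suitably thresholded votes converges to the Bayes posterior of the labels. The classifier attains the Bayes error and keeps it at all later times. There is no phase transition for two balanced classes, nor for any number of classes when the source model is good enough. Conversely, the thresholds must follow one explicit distribution, so that bounded memory, exponential forgetting and convergent thresholds all fail. The main technical result is a local convexity theorem for multi-class mixtures that requires only stability of state evolution.

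## 1 Introduction

Source-free domain adaptation asks for a classifier on a shifted distribution, given only a source model and an unlabeled target sample. Self-training labels the sample with the current model, refits, and repeats. In high dimension each point noticeably influences the model that will relabel it, so mistakes can confirm themselves [7].

Joo and Klabjan [1] address this problem with anchored confidence (AnCon). A point casts a hard vote whenever its confidence exceeds a moving threshold, and the accumulated votes enter the training target. They observe higher accuracy, better calibration and little deterioration over long runs. Their Theorem 3.1 bounds the error of the ensemble by assuming conditionally independent votes, and their Theorem 3.2 contains the unknown pseudo-label error as an additive term. Neither result controls the feedback between votes and model. This leaves a basic question open: *what can an ensemble of a model's own dependent votes achieve, and which ways of collecting the votes achieve it?*

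We answer this question for Gaussian mixtures under mean shift. Our contributions are as follows.

**1)** We give a voting rule whose vote shares converge to the posterior class probabilities given the entire target sample. This yields Bayes-optimal accuracy and calibration after a dimension-free number of rounds, with no need for early stopping.

**2)** We prove that the underlying relabeling map is a local contraction, for any number of classes, any class proportions and any nondegenerate geometry of the means.

**3)** We prove a converse: if the thresholds remembered by the ensemble have any other distribution, self-training cannot stay at the Bayes classifier.

## 2 Background

**Notation and setup.** Fix $K\ge2$, a positive class prior $\pi$ with $\Pi=\operatorname{diag}\pi$, and positive definite $K\times K$ matrices $A_0,\Sigma$. The source model supplies prototypes $M_0\in\mathbb R^{d\times K}$ with $M_0^\top M_0=A_0$. The target class means are the columns of $M=M_0+\Delta$, where $\Delta$ has independent $N(0,\Sigma/d)$ rows. Each class therefore moves by an unknown vector of constant length. We observe
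$$X=YM^\top+Z\in\mathbb R^{n\times d}.$$
The rows $y_i$ of $Y$ are independent one-hot labels with law $\pi$, the matrix $Z$ is standard Gaussian, and $Y,\Delta,Z$ are independent. The learner knows $M_0,\pi,\Sigma$.

We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, and "w.h.p." means with probability tending to one. Rows are treated as column vectors. For quantities indexed by samples, put $\langle f\rangle=d^{-1}\sum_i f_i$ and $\|u\|^2=\langle|u|^2\rangle$. Other matrices carry the Frobenius norm. The probability simplex is $\triangle$.

**Self-training.** Prototypes $\Theta\in\mathbb R^{d\times K}$ have logits $h(x;\Theta)=\Theta^\top x-\frac12\operatorname{diag}(\Theta^\top\Theta)$ and predict $\arg\max(\log\pi+h)$. Their error on a fresh target point is $\operatorname{Err}(\Theta)$. Given pseudo labels $P\in\triangle^n$ with rows $p_i$, we refit by computing class centroids shrunk toward the source:
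$$\Theta(P)=\big(M_0\Sigma^{-1}+X^\top P/d\big)D(P)^{-1},\qquad D(P)=\Sigma^{-1}+\operatorname{diag}\langle p\rangle.\tag{1}$$

**The Bayes benchmark.** Our targets are $\hat P=\mathbb E[Y\mid X]$ and $\hat M=\mathbb E[M\mid X]$. They are described by a $K$-dimensional channel. For $A\succ0$, a label $y\sim\pi$ and independent $\omega\sim N(0,I)$, put
$$B=Ay+A^{1/2}\omega,\qquad p=\sigma_A(B):=\operatorname{softmax}\big(\log\pi+B-\tfrac12\operatorname{diag}A\big)=\mathbb E[y\mid B].$$
Let $C=C(p)=\operatorname{diag}p-pp^\top$ and $q(A)=\mathbb E\,pp^\top$. At sample ratio $\beta$, the state evolution equations are
$$Q=\beta q(A),\qquad V=(\Sigma^{-1}+Q)^{-1},\qquad A=A_0+\Sigma-V.\tag{2}$$
Write $\chi=\beta\,\mathbb EC=\beta\Pi-Q$. A solution is *stable* if
$$\beta\,\mathbb E\operatorname{tr}(a^\top CaC)<\operatorname{tr}(a^\top V^{-1}aV^{-1})\quad\text{for all nonzero }a\in\mathbb R^{K\times K}.\tag{3}$$
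The first phase transition $\alpha_c$ is the supremum of those $\alpha$ for which every solution at every $\beta\le\alpha$ is stable.

**Proposition 2.1.** *We have $\alpha_c\ge4/\|\Sigma\|_{\rm op}^2$. For $\beta<\alpha_c$, the solution of (2) is unique and continuous in $\beta$. Moreover, $\alpha_c=\infty$ in each of the following cases:*

1. *$K=2$ and $\pi=(\frac12,\frac12)$, with arbitrary $A_0$ and $\Sigma$;*
2. *$K$ is arbitrary and $\Pi\preceq(1+\rho)q(A_0)$ for some $\rho<8/\|\Sigma\|_{\rm op}$.*

In the first case the source classifier may be arbitrarily close to chance. In the second, for fixed $\pi$, the best $\rho$ is exponentially small in the squared separation of the source prototypes, so the shift can be much larger than that separation.

**Message passing.** Starting from $A_0$, iterate (2) to define $Q_s,\chi_s,V_{s+1},A_{s+1}$. The sequence $A_s$ increases to the least solution. Approximate message passing (AMP) [8] starts from $\Theta^0=M_0$ and sets
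$$B^s=X\Theta^s-P^{s-1}V_s,\quad P^s=\sigma_{A_s}(B^s),\quad \Theta^{s+1}=\big(M_0\Sigma^{-1}+X^\top P^s/d-\Theta^s\chi_s\big)V_{s+1},\tag{4}$$
where the term $P^{s-1}V_s$ is absent for $s=0$. AMP cancels feedback by subtracting previous iterates, whereas a temporal ensemble adds them. We use (4) only in the analysis.

## 3 Anchored voting

Section 3.1 defines the method and Section 3.2 shows that it is optimal. Section 3.3 gives the contraction result behind the proof, and Section 3.4 gives the converse. All proofs are in Appendix A.

### 3.1 Votes with a sweeping threshold

Convert logits into confidences by
$$c(h)=\arg\max_{c\in\triangle}\big\{c\cdot h-\mathrm{KL}(c\,\|\,\pi)-\tfrac12c^\top Vc\big\}.\tag{5}$$
For $V=0$ this is the softmax. The quadratic term discounts the confidence that a point gains from its own pseudo label.

Sort $c_{(1)}\ge\dots\ge c_{(K)}$ and set $c_{(K+1)}=0$. The *lead* of the top $j$ classes is
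$$\ell_j(c)=\sum_{k\le j}(c_{(k)}-c_{(j+1)}),\qquad 0=\ell_0\le\ell_1\le\dots\le\ell_K=1.$$
For a threshold $\delta\in[0,1)$, let $\operatorname{vote}(c,\delta)$ be the uniform distribution on the smallest top set whose lead exceeds $\delta$. A confident point votes for its predicted class. A less confident point splits its vote among the leading classes. A split over all classes is an abstention. Since $\ell_j-\ell_{j-1}=j(c_{(j)}-c_{(j+1)})$,
$$\int_0^1\operatorname{vote}(c,\delta)\,d\delta=c.\tag{6}$$

Samples are admitted gradually. A *schedule* consists of ratios $0<\beta_1<\dots<\beta_J=\alpha$ and times $0=t_1<\dots<t_J<t_{J+1}=\infty$. During rounds $t_j\le t<t_{j+1}$, the first $\lfloor n\beta_j/\alpha\rfloor$ samples are active, and $V$ solves (2) at $\beta_j$. Round $t$ has three steps.

1. Fit $\Theta_t=\Theta(P_t)$ on the active samples, with $\Theta_0=M_0$.
2. Each active sample casts $\operatorname{vote}(c(h(x_i;\Theta_t)),\delta_t)$. The others abstain.
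3. Let $P_{t+1}$ be the unweighted average of all votes from rounds $0,\dots,t$.

Suppose that $K=2$ and that $\pi,A_0,\Sigma$ are invariant under swapping the classes. Step 2 then has exactly the form used in AnCon: vote for the predicted class if
$$|h_1-h_2|>2\operatorname{artanh}\delta_t+(V_{11}-V_{12})\,\delta_t,\tag{7}$$
and abstain otherwise. In this case the entire correction for confirmation bias lies in the choice of thresholds.

### 3.2 The ensemble converges to the posterior

Let $\operatorname{Err}^*=1-\mathbb E\max_kp_k$, evaluated at the solution of (2) with $\beta=\alpha$.

**Theorem 3.1.** *Let $\alpha<\alpha_c$, and let $(\delta_t)$ be any equidistributed sequence in $[0,1)$. There is a schedule, independent of $d$, with the following property. For every $\varepsilon>0$ there is $t_\varepsilon$, independent of $d$, such that w.h.p.*
$$\sup_{t\ge t_\varepsilon}\Big\{\|P_t-\hat P\|+\|\Theta_t-\hat M\|+|\operatorname{Err}(\Theta_t)-\operatorname{Err}^*|\Big\}\le\varepsilon.$$
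*No classifier trained on $X$ has expected test error below $\operatorname{Err}^*-o(1)$.*

The theorem addresses all three observations of [1]. Accuracy is optimal among all methods, efficient or not. The ensemble is calibrated, because a point's vote share for a class approaches its posterior probability of belonging to that class. Finally, the supremum over time lies inside the high-probability event, so every late checkpoint is good and model selection is unnecessary.

The theorem also shows what replaces the independent-vote picture. Additional votes do not drive the error to zero. They compute the posterior more precisely.

### 3.3 Why mistakes are not reinforced

By (6), the average effect of a round is the map
$$\Phi(P)_i=c\big(h(x_i;\Theta(P))\big).$$
Its fixed points are stationary points of a nonconvex function, the Thouless–Anderson–Palmer (TAP) free energy with its reaction coefficient frozen at $V$. We bound the Hessian of this function from below and obtain the following result.

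**Theorem 3.2.** *Let $n/d\to\beta>0$. Suppose that the least solution of (2) is stable, and use its $V$ in (5). There are $r,\kappa>0$ such that, for every $\varepsilon>0$ and every sufficiently large $m$, the following hold w.h.p.*

1. *$\Phi$ has a fixed point $P^*$ within $\varepsilon$ of the AMP iterate $P^m$.*
2. *On $\{P\in\triangle^n:\|P-P^*\|\le r\}$, the map $\Phi$ is $(1-\kappa)$-Lipschitz in a norm satisfying $\kappa\|\cdot\|\le\|\cdot\|_*\le\kappa^{-1}\|\cdot\|$.*

*The constants are uniform for $\beta$ in compact subsets of $(0,\alpha_c)$. For sufficiently small $\beta$ one can take $r=\infty$.*

The neighborhood allows a constant fraction of the labels to be arbitrarily wrong. For Theorem 3.1, we start where contraction is global and enlarge the sample slowly enough that each posterior lies in the basin of the next.

The same schedule also makes the soft iteration $P\leftarrow\Phi(P)$ Bayes-optimal. The role of memory is to let hard votes reproduce this iteration.

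### 3.4 Other memories fail

**Theorem 3.3.** *Let $\alpha<\alpha_c$, with all samples active. For every $\gamma>0$ there is $\varepsilon>0$ such that w.h.p. the following holds simultaneously for all finite lists of classifiers $\Theta_s$, thresholds $\delta_s\in[0,1)$ and probability weights $w_s$. Suppose that classifiers of total weight at least $1-\varepsilon$ lie within $\varepsilon$ of $\hat M$, and that*
$$\sup_{x\in[0,1]}\Big|\sum_sw_s\mathbf 1(\delta_s<x)-x\Big|\ge\gamma.$$
*Then the ensemble $P'$ with rows $\sum_sw_s\operatorname{vote}(c(h(x_i;\Theta_s)),\delta_s)$ satisfies*
$$\operatorname{Err}(\Theta(P'))\ge\operatorname{Err}^*+\varepsilon,\qquad\|\Theta(P')-\hat M\|>\varepsilon.$$

Thresholds and weights may depend on the data. The hypothesis on the thresholds holds in each of the following cases:

- the memory window has bounded length;
- votes are forgotten at a fixed exponential rate;
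- the current hard label keeps a fixed positive weight;
- the thresholds converge, as a moving average of confidence does once the model settles.

None of these designs can settle at $\hat M$. In the symmetric binary case, (7) with uniformly distributed $\delta$ is thus the only threshold distribution that can.

## 4 Related work

**Theory of self-training.** Temporal ensembling is due to Laine and Aila [2], and it underlies early learning regularization [3] and AnCon [1]. Analyses of repeated self-training commonly use fresh data in each round [4, 5, 6], which removes the feedback studied here. Lederman et al. [7] show that this feedback can freeze hard relabeling.

The closest positive results with sample reuse concern AMP, for clustering [8] and for optimal retraining with noisy binary labels [9]. They rely on the subtractions in (4) and let $d\to\infty$ for a fixed number of iterations. The Bayes risk itself is known [10, 11]. To our knowledge, it was not known that a temporal ensemble can attain it.

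**TAP corrections and local convexity.** The quadratic term in (5) is the TAP reaction term [12]. The idea that a suitably designed loss can reproduce Bayesian performance appears in statistical physics [13, 14].

Celentano, Fan and Mei [15] and Celentano [16] proved local convexity of the TAP free energy for $\mathbb Z_2$ synchronization. Related results along paths of increasing information are used for sampling spin glasses [17]. These works concern scalar spins. We follow [16] in conditioning on AMP, but its Sudakov–Fernique comparison does not directly extend to several columns. We replace it by intrinsic freeness [18]. Several classes also create an indefinite matrix-valued term, whose positivity we prove in Lemma A.3.

Identity (6) is the level-set decomposition behind the Lovász extension, and averaging best responses is the idea of fictitious play.

## 5 Conclusion

In shifted Gaussian mixtures below the first phase transition, an ensemble of a model's own votes can recover the posterior label probabilities without any independence assumption. It must keep a long memory and sweep its thresholds through a specific distribution. Appendix B lists what remains open.

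## Appendix A. Proof of claims

### A.1 Conventions

Constants in $O(\cdot)$ depend on the model parameters, but not on $d$ or on the number $m$ of AMP steps. The symbol $\approx$ means that the difference vanishes in probability as $d\to\infty$ and then $m\to\infty$, uniformly over bounded perturbations $u,v$. We work on the high-probability event that $\|X\|_{\rm op}=O(\sqrt d)$ and $\|M\|=O(1)$.

Let $I_0$ be the projection of $\mathbb R^K$ onto $\mathbf1^\perp$, and let $\mathcal U=(\mathbf 1^\perp)^n$. A superscript $+$ denotes the inverse on $\mathbf1^\perp$. Note that $C(p)\preceq I_0/2$. Define
$$(L_\Theta v)_i=I_0\big(v^\top x_i-\operatorname{diag}(\Theta^\top v)\big),\qquad (R(P)u)_i=\big(C(p_i)^++I_0VI_0\big)u_i.$$
The adjoint of $L_\Theta$ is $L_\Theta^*u=X^\top u/d-\Theta\operatorname{diag}\langle u\rangle$. Differentiating (1) and (5) shows that the Jacobian of $\Phi$ on $\mathcal U$ is
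$$R(\Phi(P))^{-1}N(P),\qquad N(P)u=L_{\Theta(P)}\big[(L_{\Theta(P)}^*u)D(P)^{-1}\big].\tag{8}$$
The maps $\Theta(\cdot)$, $\Phi$ and $N(\cdot)$ are bounded and $O(1)$-Lipschitz on $\triangle^n$, the last in operator norm. The supporting lemmas are in Appendix A.6.

### A.2 Proof of Proposition 2.1

The derivative of $q$ in a symmetric direction $a$ is $\mathbb E[CaC]$ [19]. Hence $q$ is nondecreasing in the Loewner order, and $A\mapsto A_0+\Sigma-V$ has derivative
$$\mathcal J(a)=\beta V\,\mathbb E[CaC]\,V.$$
Condition (3) says that $\mathcal J$ has spectral radius below one. It holds for $\beta<4/\|\Sigma\|_{\rm op}^2$, because $C\preceq I/2$ and $V\preceq\Sigma$.

All solutions lie in the compact set $A_0\preceq A\preceq A_0+\Sigma$. By the implicit function theorem, their number is locally constant on $[0,\alpha_c)$. It equals one at $\beta=0$. The solution is therefore unique and smooth in $\beta$. For the same reason, it remains unique and varies smoothly under small changes of $A_0$.

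Since $\mathcal J$ is completely positive, stability follows if $\mathcal J(W)\prec W$ for some $W\succ0$. We use
$$VQV=V-V\Sigma^{-1}V\preceq\Sigma-V,\qquad V-V\Sigma^{-1}V\preceq\Sigma/4.$$

*Case 1.* Put $e=(1,-1)^\top$, $\gamma=e^\top Ae/4$ and $z=p_1-p_2$. Then $|z|$ has the law of $|\tanh(\gamma+\sqrt\gamma\,\omega_1)|$, which is stochastically increasing in $\gamma$. The function $s(\gamma)=\mathbb Ez^2$ vanishes at zero and has decreasing derivative $\mathbb E(1-z^2)^2$. Therefore
$$\mathbb E[CAC]=\tfrac14\gamma s'(\gamma)ee^\top\preceq\tfrac14\big(\mathbf 1\mathbf 1^\top+s(\gamma)ee^\top\big)=q(A).$$
It follows that $\mathcal J(A)\preceq VQV\preceq\Sigma-V\prec A$.

*Case 2.* Monotonicity gives $\mathbb EC=\Pi-q(A)\preceq\rho\,q(A)$. Hence $\mathcal J(I)\preceq\frac\rho2VQV\preceq\frac\rho8\Sigma\prec I$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: votes follow $\Phi$.** Suppose $|c'-c|_\infty\le\eta$. Each lead changes by at most $2K\eta$. If $\delta$ is more than $2K\eta$ away from all of $\ell_0(c),\dots,\ell_K(c)$, then $c$ and $c'$ select the same index $j$. Moreover $c_{(j)}-c_{(j+1)}>4\eta$, so they select the same set and cast the same vote.

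Fix a stage and a small $\epsilon>0$. Consider the block of rounds $t\le s<t'=\lceil(1+\epsilon)t\rceil$. For $t\ge t_0(\epsilon)$, equidistribution implies that every interval contains a fraction of the block's thresholds within $\epsilon$ of its length. Put
$$\eta_i=\sum_{t\le s<t'}|\Phi(P_{s+1})_i-\Phi(P_s)_i|.$$
Since $\|P_{s+1}-P_s\|=O(1/s)$, Minkowski's inequality gives $\|\eta\|=O(\epsilon)$. By the preceding paragraph and (6), the average vote of sample $i$ in the block is $\Phi(P_t)_i+O(\eta_i+\epsilon)$. Thus
$$P_{t'}=(1-\lambda)P_t+\lambda(\Phi(P_t)+E),\qquad\lambda=1-t/t',\qquad\|E\|=O(\epsilon).$$
When $\|P_t-P^*\|\le r$, Theorem 3.2 yields
$$\|P_{t'}-P^*\|_*\le(1-\lambda\kappa)\|P_t-P^*\|_*+\lambda\,O(\epsilon).\tag{9}$$

For small enough $\epsilon$, the $\|\cdot\|_*$-ball of radius $\kappa r/2$ around $P^*$ is invariant from block to block. We may then apply (9) with smaller values of $\epsilon$ at later times. Within a block, the ensemble moves by $O(\epsilon)$.

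Consequently, a stage that starts late enough and within $\kappa^2r/2$ of $P^*$ converges to $P^*$ if it is continued forever. The time needed for any given accuracy is independent of $d$. When $r=\infty$, the starting point and starting time are arbitrary.

**Step 2: consecutive posteriors are close.** Let $\hat P_j$ be the posterior of the active labels given the active samples in stage $j$. Let $Q^{(j)}$ solve (2) at $\beta_j$. By Lemma A.4 and Theorem 3.2, the fixed point $P_j^*$ is w.h.p. arbitrarily close to $\hat P_j$.

Pad $\hat P_j$ with zero rows. By Lemmas A.1 and A.4, both $\|\hat P_j\|^2$ and $\langle y\cdot\hat p_j\rangle$ tend to $\operatorname{tr}Q^{(j)}$ in $L^1$. Conditioning the latter on the data of stage $j+1$ gives $\langle\hat p_{j+1}\cdot\hat p_j\rangle\to\operatorname{tr}Q^{(j)}$. Hence
$$\|\hat P_{j+1}-\hat P_j\|^2\to\operatorname{tr}\big(Q^{(j+1)}-Q^{(j)}\big)\quad\text{in probability}.$$
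Padding with uniform rows instead changes the distance by at most $\sqrt{\beta_{j+1}-\beta_j}+o(1)$.

**Step 3: the schedule.** Choose $\beta_1\le\alpha$ small enough for global contraction. Take $r,\kappa$ uniform on $[\beta_1,\alpha]$. By continuity of $Q$, choose a finite grid on which
$$\sqrt{\operatorname{tr}(Q^{(j+1)}-Q^{(j)})}+\sqrt{\beta_{j+1}-\beta_j}\le\kappa^2r/4.$$
Choose the times $t_j$ successively, late enough for Step 1 and so that each stage ends within $\kappa^2r/8$ of its fixed point. By Step 2, every stage w.h.p. starts in the required basin.

The last stage converges to $P_J^*$ at a rate independent of $d$. Lemma A.4 and the Lipschitz property of (1) give the assertions about $P_t$ and $\Theta_t$. The error is a function of $(\Theta^\top\Theta,M^\top\Theta)$ that is continuous at $(A,A)$, where it equals $\operatorname{Err}^*$. Lemma A.1 therefore gives the assertion about the error.

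Finally, regard a test point as sample $n+1$. By exchangeability, the least expected error in predicting its label is $1-\mathbb E\,(n+1)^{-1}\sum_i\max_k\hat p_{ik}$. This tends to $\operatorname{Err}^*$ by Lemmas A.1 and A.4. ∎

### A.4 Proof of Theorem 3.2

Write $P=P^m$, $\Theta=\Theta^m$ and $D=V^{-1}+\chi=\Sigma^{-1}+\beta\Pi$. We use the operators $S,T$ and the matrix $\tilde Z$ of Lemma A.1. For $P'\in\triangle^n$ with positive entries, $u\in\mathcal U$ and $v\in\mathbb R^{d\times K}$, define
$$\mathcal H(u,v)=\langle u\cdot R(P')u\rangle+\operatorname{tr}(vDv^\top)-2\langle u\cdot L_\Theta v\rangle.$$
We first find $r_1,\kappa_1>0$ such that, for large $m$ and w.h.p.,
$$\mathcal H(u,v)\ge\kappa_1\quad\text{whenever }\|P'-P\|\le r_1\text{ and }\|u\|^2+\|v\|^2=1.\tag{10}$$

**Step 1: comparison matrices.** By stability, a Neumann series gives positive definite solutions of
$$W_1=I+VW_2V,\qquad W_2=I+\beta\,\mathbb E[CW_1C].$$
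For small $\tau>0$, put $\Gamma(p)=C(p)(I-\tau W_1C(p))^{-1}$ and $\Gamma'=(V^{-1}-\tau W_2)^{-1}$. Then $\Gamma(p)\preceq I_0$, the map $\Gamma(\cdot)$ is Lipschitz, and
$$V+\tau W_1-\Gamma'=\tau I+O(\tau^2),\qquad\chi+\tau W_2-\beta\,\mathbb E\Gamma(p)=\tau I+O(\tau^2).\tag{11}$$

For $\epsilon>0$ and a set $\mathcal B\subset[n]$, let
$$\Gamma_i=\Gamma(p_i)+(\epsilon+\mathbf 1_{i\in\mathcal B})I_0.$$
Choose $\epsilon'\le\epsilon^2$ so small that there are at most $e^{c_K\epsilon^2d/2}$ sets of size at most $\epsilon'd$, where $c_K$ is the constant in Lemma A.2. Conditionally on $(Y,M,g,g')$, a union bound lets us use that lemma for all these sets at once.

Choose $r_1$ small in terms of $\epsilon,\epsilon'$. By Markov's inequality, every $P'$ in (10) then has such a set $\mathcal B$ with $\Gamma(p_i')\preceq\Gamma_i$ for all $i$. Consequently
$$u_i^\top C(p_i')^+u_i\ge u_i^\top(\Gamma_i^++\tau W_1)u_i.\tag{12}$$

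**Step 2: removing the random matrix.** Define the $K\times K$ overlaps
$$a=\Theta^\top v,\qquad a'=(M-\Theta)^\top v,\qquad b=\langle pu^\top\rangle.$$
Let $\xi,\zeta$ be the linear functions of $(a,b)$ supplied by Lemma A.3. Set
$$\phi_i=(Sv)_i+a^\top y_i-\operatorname{diag}a+a'^\top(y_i-p_i)+(a+\xi)p_i,$$
$$\phi'=Tu+(M-\Theta)(b+V^{-1}a'V^{-1})+\Theta\zeta^\top.$$
Let $u_\perp=\mathsf Pu$ and $v_\perp=\mathsf P'v$. Substituting Lemma A.1(a) into $X=YM^\top+Z$ gives
$$\langle u\cdot L_\Theta v\rangle\approx\langle u\cdot\phi\rangle+\operatorname{tr}(v^\top\phi')+d^{-1}\operatorname{tr}(u_\perp^\top\tilde Zv_\perp)-\Omega,$$
where
$$\Omega=\operatorname{tr}\big((a+\xi)b+\zeta a+a'^\top V^{-1}a'V^{-1}\big).$$

Apply Lemma A.2 to $(u_\perp,v_\perp)$ with
$$u^0_i=\Gamma_i\phi_i-(u-u_\perp)_i,\qquad v^0=\phi'\Gamma'-(v-v_\perp).$$
These have norm $O(1)$. They lie in subspaces determined by $(Y,M,g,g',\mathcal B)$ whose dimensions do not grow with $d$. After expanding the squares, the terms $\langle u\cdot\phi\rangle$ and $\operatorname{tr}(v^\top\phi')$ cancel. Using (12) and $V^{-1}=\Gamma'^{-1}+\tau W_2$, we obtain
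$$\begin{aligned}\mathcal H\ge{}&\langle u^\top(V+\tau W_1)u\rangle-\langle u_\perp^\top\Gamma'u_\perp\rangle-\operatorname{tr}(\phi'\Gamma'\phi'^\top)\\&+\operatorname{tr}\big(v(\chi+\tau W_2)v^\top\big)-\operatorname{tr}\big(v_\perp\langle\Gamma\rangle v_\perp^\top\big)-\langle\phi^\top\Gamma\phi\rangle+2\Omega-O(\epsilon).\end{aligned}\tag{13}$$
By property (G1) of Lemma A.1, $\langle|\phi|^4\rangle=O(1)$. By Cauchy–Schwarz, replacing $\Gamma_i$ by $\Gamma(p_i)$ in (13) therefore costs $O(\epsilon+\sqrt{\epsilon'})=O(\epsilon)$.

**Step 3: reduction to $K\times K$ matrices.** Decompose
$$u=PQ^{-1}b+u_1+u_\perp,\qquad v=\Theta A^{-1}a+v_1+v_\perp.$$
In each decomposition, columns belonging to different terms are asymptotically orthogonal.

By (G1), the rows of $Sv_1$ behave as centered Gaussians with covariance $v_1^\top v_1$, independent of $(y,B)$. The remaining part of $\phi_i$ behaves as
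$$\phi_L=g_a+(a+\xi)p+a'^\top(y-p),\qquad g_a:=a^\top A^{-1}B-\operatorname{diag}a.$$

Put $J=(\Theta-M_0)\Sigma^{-1}Q^{-1}$. Lemma A.1(c) gives $TP+(M-\Theta)Q\approx JQ$. Hence $\phi'\approx Tu_1+\phi_L'$, where
$$\phi_L'=Jb+\Theta\zeta^\top+(M-\Theta)V^{-1}a'V^{-1}.$$
By (G2), $Tu_1$ has Gram matrix $\approx\langle u_1u_1^\top\rangle$ and is asymptotically orthogonal to $\phi_L'$. The Gram matrices in Lemma A.1(c) give
$$\Theta^\top J\approx V,\qquad J^\top J\approx Q^{-1}-V,\qquad(M-\Theta)^\top(M-\Theta)\approx V.$$
They also show that $M-\Theta$ is asymptotically orthogonal to $\Theta$ and $J$. Therefore
$$\operatorname{tr}(\phi_L'V\phi_L'^\top)\approx\operatorname{tr}\big(b^\top(Q^{-1}-V)bV+2\zeta VbV+\zeta A\zeta^\top V+a'^\top V^{-1}a'V^{-1}\big).$$

Given $B$, the vector $y-p$ has mean zero and covariance $C$. Substituting these facts and (11) into (13) gives, for large $m$,
$$\mathcal H\ge(\tau-O(\tau^2))\big(\|u_1+u_\perp\|^2+\|v_1+v_\perp\|^2\big)+\mathcal E+\mathcal E'-O(\tau)\|(a,b,a')\|^2-O(\epsilon),$$
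where
$$\begin{aligned}\mathcal E={}&\operatorname{tr}(a^\top A^{-1}a\chi)-\beta\,\mathbb E\big[(g_a+(a+\xi)p)^\top C(g_a+(a+\xi)p)\big]\\&+\operatorname{tr}\big(b^\top VbV-2\zeta VbV-\zeta A\zeta^\top V+2(a+\xi)b+2\zeta a\big)\end{aligned}\tag{14}$$
and
$$\mathcal E'=\operatorname{tr}(a'^\top V^{-1}a'V^{-1})-\beta\,\mathbb E\operatorname{tr}(a'^\top Ca'C).$$
The form $\mathcal E'$ is positive definite in $a'$ by (3). The form $\mathcal E$ is positive definite in $(a,b)$ by Lemma A.3. Choosing $\tau$ small and then $\epsilon\ll\tau$ proves (10).

**Step 4: contraction.** Define $N$ as in (8), with $\Theta,D$ in place of $\Theta(P),D(P)$. Minimizing $\mathcal H$ over $v$ gives $N+\kappa_1I\preceq R(P')$ whenever $\|P'-P\|\le r_1$. Since $0\preceq N=O(1)$, there is $\kappa>0$ such that
$$N+\eta I\preceq(1-2\kappa)R(P')\qquad\text{for }0<\eta\le\kappa_1/2.$$
Put $\|u\|_*^2=\langle u\cdot(N+\eta I)u\rangle$. In this inner product, $R(P')^{-1}(N+\eta I)$ is self-adjoint with norm at most $1-2\kappa$.

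By Lemma A.1(c) and Lipschitz continuity, every $P''\in\triangle^n$ in a small ball around $P$ satisfies $\|\Phi(P'')-P\|\le r_1$ and $\|N(P'')-N\|_{\rm op}\le\eta$. The Jacobian (8) at $P''$ then has $\|\cdot\|_*$-norm at most $1-2\kappa+O(\sqrt\eta)$. This is at most $1-\kappa$ for small $\eta$.

The ball is convex and $\Phi(P)\approx P$, so Banach's theorem gives $P^*$. Decreasing $\kappa$ gives the stated equivalence of norms. All the finite-dimensional quantities above depend continuously on $\beta\in(0,\alpha_c)$, which gives uniformity on compact sets.

For small $\beta$, we have $XX^\top/d=I+O(\sqrt\beta)$ in operator norm. Also $D(P'')^{-1}$ and $V$ are both $\Sigma+O(\beta)$. Hence, for every $P''\in\triangle^n$, the operator $N(P'')$ is within $O(\sqrt\beta)$ of rowwise multiplication by $I_0\Sigma I_0$. Take the latter as $N$. Since $C^+\succeq2I_0$, we have $N+I\preceq R(P')$ for every $P'$. The same argument now gives global contraction. ∎

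### A.5 Proof of Theorem 3.3

Let $P,\Theta,D$ be as in Appendix A.4, with $\beta=\alpha$. Let $\nu$ be the weighted distribution of the thresholds, and put $F_\nu(p)=\int\operatorname{vote}(p,\delta)\,\nu(d\delta)$. Below, $c_\gamma$ denotes positive constants depending only on $\gamma$ and the model.

**Step 1: $F_\nu$ is far from the identity.** At the two leading classes of $p$, the coordinates of $F_\nu(p)$ differ by $\nu([0,\ell_1(p)))$. Those of $p$ differ by $\ell_1(p)$. By monotonicity, $|\nu([0,x))-x|\ge\gamma/2$ on a subinterval of $(0,1)$ of length $\gamma/3$. Since $p$ has a positive density on $\triangle$,
$$\mathbb E|F_\nu(p)-p|^2\ge c_\gamma.$$

**Step 2: reduction to finitely many maps.** A vote is locally constant in $(p,\delta)$ away from ties and from the sets $\{\ell_j(p)=\delta\}$, $1\le j<K$. Thin neighborhoods of these sets have small probability, uniformly in $\delta$. By Lemma A.1, they also contain few rows of $P$. For large $m$, every classifier within $\varepsilon$ of $\hat M$ has confidences within $O(\varepsilon)$ of $P$.

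Now round the thresholds to a finite grid, round the masses at the grid points, and smooth the votes. For each $\eta>0$ this gives a finite family of Lipschitz maps $F:\triangle\to\triangle$ with the following property. If $\varepsilon$ is small and $m$ is large, then w.h.p. every ensemble in the theorem has a member $F$ such that
$$\|P'-F(P)\|\le\eta,\qquad\mathbb E|F(p)-F_\nu(p)|^2\le\eta^2.$$

**Step 3: the refit contains noise.** Fix a member $F$ with $\mathbb E|F(p)-p|^2\ge c_\gamma$. Write
$$F(p)-p=\Lambda^\top p+f(p),\qquad\mathbb E[pf(p)^\top]=0.$$
Append the columns of $f(P)$ to the queries in Lemma A.1. We have $\langle yf^\top\rangle\approx0$. By Gaussian integration by parts, the columns of $S^\top f(P)/d$ lie asymptotically in the span of $\Theta$. Also $X^\top P/d\approx\Theta D-M_0\Sigma^{-1}$.

Put $\Theta'=\Theta(F(P))$ and $D'=D(F(P))$. It follows that $(M-\Theta)^\top\Theta'\approx0$, and that the component of $\Theta'D'$ orthogonal to $\Theta$ is
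$$E\approx Tf(P)-M_0^\perp\Sigma^{-1}\Lambda.$$
Here $M_0^\perp$ is the component of $M_0$ orthogonal to $\Theta$. Its Gram matrix is $\approx A_0-A_0A^{-1}A_0\succ0$. The two terms of $E$ are asymptotically orthogonal by (G2). Hence, up to vanishing errors, a constant $c_0>0$ independent of $F$ satisfies
$$|E\lambda|\ge c_0\,s(\lambda),\qquad s(\lambda)^2:=\mathbb E\big(\lambda\cdot(F(p)-p)\big)^2,\qquad\lambda\in\mathbb R^K.$$

This has two consequences. First, (1) also gives $|\Theta'D'\lambda|\ge|\Theta D\lambda|-O(s(\lambda))$. Combining the two bounds shows that the singular values of $\Theta'$ are bounded below independently of $F$.

Second, $\|E\|\ge c_\gamma$, while $E\mathbf 1\approx0$ because $\mathbf1\cdot(F(p)-p)=0$. Thus $(ED'^{-1})D'\mathbf 1\approx0$, with $\mathbf 1^\top D'\mathbf 1$ bounded below. Some two columns $k,l$ of $ED'^{-1}$ must therefore differ by at least $c_\gamma$.

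**Step 4: noise costs accuracy.** On a fresh point, the logits of $\Theta'$ are asymptotically an affine function of $B$ with bounded coefficients, plus Gaussian noise independent of $(y,B)$. The noise in $h_k-h_l$ has standard deviation at least $c_\gamma$.

With probability at least $c_\gamma$, we therefore have $p_k\ge2/3$ while class $l$ scores above class $k$. On this event the predicted class has posterior probability at most $1/3$. Hence
$$\operatorname{Err}(\Theta')\ge\operatorname{Err}^*+c_\gamma,\qquad\|\Theta'-\hat M\|\ge c_\gamma,$$
where the second bound follows from $\|E\|\ge c_\gamma$.

Finally, $\|\Theta(P')-\Theta'\|=O(\eta)$. The error is uniformly continuous on bounded sets of matrices whose singular values are bounded below. Choose $\eta$, and then $\varepsilon$, small in terms of $\gamma$. ∎

### A.6 Supporting lemmas

Throughout, $n/d\to\beta$ and $(A,Q,V)$ is the least solution of (2). The first lemma is the conditioning argument of [20, 21] in the form we need.

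**Lemma A.1.** *Fix $m$. On an enlarged probability space there are orthonormal families $e_j\in\mathbb R^d$ and $f_j\in\mathbb R^n$, $j\le K(m+1)$, whose spans contain the columns of $\Theta^0,\dots,\Theta^m$ and of $P^0,\dots,P^m$, respectively. There are also independent standard Gaussian $g_j\in\mathbb R^n$, $g'_j\in\mathbb R^d$ and $\tilde Z\in\mathbb R^{n\times d}$, independent of $(Y,M)$. Put*
$$S=\sum_jg_je_j^\top,\qquad T=d^{-1}\sum_jg_j'f_j^\top,$$
*and let $\mathsf P,\mathsf P'$ project onto the orthogonal complements of the $f_j$ and of the $e_j$. The following hold.*

*(a) These iterates and the two families are functions of $(Y,M,g,g')$. In operator norm,*
$$Z=S+dT^\top+\mathsf P\tilde Z\mathsf P'+O_{\mathbb P}(1).$$

*(b) As $d\to\infty$, for $s\le m$ (with $s\ge1$ in the second formula),*
$$B^s=YA_s+S\Theta^s+o_{\mathbb P}(1),\qquad\Theta^s=M_0+(\Delta Q_{s-1}+TP^{s-1})V_s+o_{\mathbb P}(1).$$

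*(c) For $P=P^m$ and $\Theta=\Theta^m$,*
$$\Theta\approx M_0+(\Delta Q+TP)V\approx\Theta(P),\qquad\Phi(P)\approx P,$$
$$\Theta^\top\Theta\approx M^\top\Theta\approx A,\qquad M_0^\top\Theta\approx A_0,\qquad\langle pp^\top\rangle\approx\langle yp^\top\rangle\approx Q.$$

*The next two properties hold uniformly over bounded, possibly data-dependent, matrices $u,v$ with a fixed number of columns.*

*(G1) Empirical averages of a continuous, polynomially bounded function of $(y_i,(Sv)_i)$ are within $o_{\mathbb P}(1)$ of its expectation under $y\sim\pi$ and an independent centered Gaussian with covariance $v^\top(I-\mathsf P')v$.*

*(G2) $(Tu)^\top Tu=u^\top(I-\mathsf P)u/d+o_{\mathbb P}(1)$, and the cross Gram matrices of $Tu$, $M_0$ and $\Delta$ are $o_{\mathbb P}(1)$.*

*Proof.* Given $(Y,M)$, the iteration accesses $Z$ through adaptive matrix–vector products. Orthonormalize the queries on each side, choosing an arbitrary new direction when a query is redundant.

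Conditionally on previous answers, $Z$ is standard Gaussian between the orthogonal complements of the previous left and right queries. The new part of $Ze_j$ is thus a standard Gaussian vector projected off a space of bounded dimension. Complete it to a standard Gaussian vector $g_j$ using independent randomness. This changes it by $O_{\mathbb P}(1)$. Treat $Z^\top f_j$ in the same way, and complete the final unexplored block to $\tilde Z$. This proves (a).

Property (G1) is the uniform law of large numbers over the bounded, finite-dimensional coefficients $e_j^\top v$. Property (G2) holds because the vectors $g_j'/\sqrt d$ are asymptotically orthonormal and are independent of $\Delta$.

We prove (b) by induction, starting from $\Theta^0=M_0$. The formula for $\Theta^s$ and (G2) give
$$\Theta^{s\top}\Theta^s\to A_s,\qquad M^\top\Theta^s\to A_s,\qquad dT^\top\Theta^s=P^{s-1}V_s+o_{\mathbb P}(1).$$
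Part (a) now gives the formula for $B^s$. By (G1), $\langle p^sp^{s\top}\rangle$ and $\langle yp^{s\top}\rangle$ tend to $Q_s$. Gaussian integration by parts and $\nabla\sigma_A=C$ give $S^\top P^s/d=\Theta^s\chi_s+o_{\mathbb P}(1)$. Hence
$$X^\top P^s/d=MQ_s+TP^s+\Theta^s\chi_s+o_{\mathbb P}(1),$$
which gives the formula for $\Theta^{s+1}$.

Next we show that consecutive iterates are close. Suppose $\Theta^{s\top}\Theta^{s-1}\to A_{s-1}$, which holds for $s=1$. In the limiting law, $B^{s-1}-A_{s-1}A_s^{-1}B^s$ is then independent of $(y,B^s)$. Thus $p^s=\mathbb E[y\mid B^s,B^{s-1}]$, and $\langle p^sp^{s-1\top}\rangle\to Q_{s-1}$. By (b) and (G2), $\Theta^{s+1\top}\Theta^s\to A_s$, which closes the induction. Therefore
$$\|\Theta^m-\Theta^{m-1}\|^2\to\operatorname{tr}(A_m-A_{m-1}),\qquad\|P^m-P^{m-1}\|^2\to\operatorname{tr}(Q_m-Q_{m-1}).$$
Both limits vanish as $m\to\infty$.

The last equation of (4) and $D(P)\approx V^{-1}+\chi$ now give $\Theta(P)\approx\Theta$. The optimality condition in (5) is $c=\operatorname{softmax}(\log\pi+h-Vc)$. Hence $p_i^m=c(\tilde h_i)$ exactly, where
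$$\tilde h_i=\Theta^\top x_i-\tfrac12\operatorname{diag}A_m+Vp_i^m-V_mp_i^{m-1}.$$
Since $\tilde h\approx h(\,\cdot\,;\Theta(P))$ and $c$ is Lipschitz, $\Phi(P)\approx P$. The rest of (c) follows from (b) and (G2). ∎

**Lemma A.2.** *Fix matrices $\Gamma_i$ positive definite on $\mathbf1^\perp$, a matrix $\Gamma'\succ0$, and subspaces $\mathcal U_0\subset\mathcal U$ and $\mathcal V_0\subset\mathbb R^{d\times K}$ of dimension at most $k_0$. Let $\epsilon>0$ and $d\ge d_0(\epsilon,k_0,K,\beta)$. With probability at least $1-e^{-c_K\epsilon^2d}$, where $c_K>0$ depends only on $K$,*
$$\begin{aligned}\tfrac2d\operatorname{tr}(u^\top\tilde Zv)\le{}&\langle(u-u^0)^\top\Gamma^+(u-u^0)\rangle+\operatorname{tr}\big((v-v^0)\Gamma'^{-1}(v-v^0)^\top\big)\\&+\langle u^\top\Gamma'u\rangle+\operatorname{tr}\big(v\langle\Gamma\rangle v^\top\big)+\epsilon\|(u,v,u^0,v^0)\|^2\end{aligned}$$
*for all $u\in\mathcal U$, $v\in\mathbb R^{d\times K}$, $u^0\in\mathcal U_0$ and $v^0\in\mathcal V_0$.*

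*Proof.* We use [18, Theorem 2.1] together with Lehner's formula [18, Lemma 2.4]. Let $\mathbf X=\sum_lz_l\mathbf A_l$, where the $z_l$ are independent standard Gaussians and the $\mathbf A_l$ are self-adjoint of dimension $k$. For any fixed $G\succ0$, these results give, with probability at least $1-e^{-t^2}$,
$$\mathbf X\preceq G^{-1}+\sum_l\mathbf A_lG\mathbf A_l+c_1\big(\sqrt{\mathsf v\sigma}\,(\log k)^{3/4}+\mathsf vt\big)I.$$
Here $c_1$ is universal, $\sigma^2=\|\sum_l\mathbf A_l^2\|_{\rm op}$, and $\mathsf v^2$ is the operator norm of the covariance of the entries of $\mathbf X$.

Apply this to the quadratic form $\frac2d\operatorname{tr}(u^\top\tilde Zv)$ on $\mathcal U\oplus\mathbb R^{d\times K}$. It has $\sigma^2\le\max(1,n/d)$ and $\mathsf v^2\le2K/d$.

Let $G_0$ act by $\Gamma_i$ on sample rows and by $\Gamma'$ on feature rows. Let $G=G_0+\sqrt d\,\mathsf E$, where $\mathsf E$ projects onto $\mathcal U_0\oplus\mathcal V_0$. The quadratic form of $\sum_l\mathbf A_lG_0\mathbf A_l$ is $\langle u^\top\Gamma'u\rangle+\operatorname{tr}(v\langle\Gamma\rangle v^\top)$. The added projection changes this operator by $O(k_0/\sqrt d)$.

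For $z^0$ in the range of $\mathsf E$, the variational formula for the inverse gives
$$z\cdot G^{-1}z\le(z-z^0)\cdot G_0^{-1}(z-z^0)+|z^0|^2/\sqrt d.$$
Take $t$ to be a small multiple of $\epsilon\sqrt{d/K}$. ∎

**Lemma A.3.** *Under (3), there are linear functions $\xi,\zeta$ of $(a,b)$ for which the form $\mathcal E$ in (14) is positive definite.*

*Proof.* Define symmetric bilinear forms on $\mathbb R^{K\times K}$ by
$$\rho_1(a,b)=\beta\,\mathbb E\operatorname{tr}(CaCb),\qquad n_1(a,b)=\beta\,\mathbb E[(ap)^\top C(bp)],$$
$$\rho_2(a,b)=\operatorname{tr}(VaVb),\qquad n_2(a,b)=\operatorname{tr}(aAb^\top V).$$
A single argument denotes the associated quadratic form. We repeatedly use $|\operatorname{tr}(G^2)|\le\operatorname{tr}(G^\top G)$.

**Step 1: three Gaussian identities.** Let $w_k$ and $v_k$ be the columns of $A^{1/2}$ and $A^{-1/2}a$. Then $x=A^{-1/2}B$ is a mixture of the laws $N(w_k,I)$, and $g=g_a$ has coordinates $g_k=v_k\cdot(x-w_k)$. Integration by parts within class $k$ and differentiation of the softmax give
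$$\mathbb E[p_kg_kF]=\mathbb E[p_k\,v_k\cdot\nabla F],\qquad v_k\cdot\nabla p_l=(Ca)_{lk}.$$

For any matrix $\Lambda$, take $F=(\Lambda p)_k-p^\top\Lambda p$ and sum over $k$. This gives
$$\beta\,\mathbb E[g^\top C\Lambda p]=\rho_1(\Lambda,a)-n_1(\Lambda,a).\tag{15}$$
Next take $F=p\cdot g$. Summing over $k$ gives $\mathbb E(p\cdot g)^2=\mathbb E[g^\top Cap]+\mathbb E[p^\top a^\top A^{-1}ap]$. By (15),
$$0\le\beta\,\mathbb E(p\cdot g)^2=\rho_1(a)-n_1(a)+\operatorname{tr}(a^\top A^{-1}aQ).\tag{16}$$
Finally, $\sum_k\mathbb E\,p_kg_k^2=\operatorname{tr}(a^\top A^{-1}a\Pi)$. Multiplying by $\beta$ and subtracting (16) gives
$$\beta\,\mathbb E[g^\top Cg]=\operatorname{tr}(a^\top A^{-1}a\chi)-\rho_1(a)+n_1(a).\tag{17}$$

**Step 2: a difference of quadratic forms.** Put
$$\mathcal M(a,b)=\rho_1(a)+\rho_2(b)-2\operatorname{tr}(ab),\qquad\mathcal N(a,b)=n_1(a)+n_2(b)\ge0.$$
By (15) and (17), the first line of (14) equals $-\rho_1(a)-2\rho_1(\xi,a)-n_1(\xi)$. In the second line, $\operatorname{tr}(b^\top VbV)\ge-\rho_2(b)$. Collecting terms, for any $\xi,\zeta$,
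$$\mathcal E\ge(\mathcal M-\mathcal N)(\xi,\zeta)-\mathcal M(a+\xi,b+\zeta).\tag{18}$$

**Step 3: a negative subspace.** Let $\mathcal S_-=\{(\xi,V^{-1}\xi^\top V^{-1})\}$. On this subspace,
$$\mathcal M\le\beta\,\mathbb E\operatorname{tr}(\xi^\top C\xi C)-\operatorname{tr}(\xi^\top V^{-1}\xi V^{-1}).$$
Thus $\mathcal M$ is negative definite on $\mathcal S_-$ by (3).

**Step 4: a positive subspace.** Let $\mathcal S_+=\{(\xi,\zeta):\zeta=-Q\xi^\top A^{-1}\}$. On this subspace,
$$-\operatorname{tr}(\xi\zeta)=\operatorname{tr}(\xi^\top A^{-1}\xi Q)=\operatorname{tr}(\zeta A\zeta^\top Q^{-1}).$$
Consequently
$$\mathcal M-\mathcal N=\big[\rho_1(\xi)-n_1(\xi)+\operatorname{tr}(\xi^\top A^{-1}\xi Q)\big]+\big[\rho_2(\zeta)+\operatorname{tr}(\zeta A\zeta^\top(Q^{-1}-V))\big].$$
The first bracket is nonnegative by (16).

For the second, (2) gives $Q^{-1}-V=V(\Sigma-V)^{-1}V\succ0$ and $A=A_0+(\Sigma-V)$. With $G=(\Sigma-V)^{-1/2}V\zeta(\Sigma-V)^{1/2}$, the second bracket equals
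$$\operatorname{tr}(G^2)+\operatorname{tr}(G^\top G)+\operatorname{tr}\big(\zeta A_0\zeta^\top(Q^{-1}-V)\big).$$
This is positive for $\zeta\ne0$. Hence $\mathcal M-\mathcal N$, and therefore also $\mathcal M$, is positive definite on $\mathcal S_+$.

**Step 5: conclusion.** The two subspaces have dimension $K^2$, and $\mathcal M$ has opposite signs on them. They are therefore complementary. Write $(a,b)=z_--z_+$ with $z_\pm\in\mathcal S_\pm$, and choose $(\xi,\zeta)=z_+$. Then (18) gives
$$\mathcal E\ge(\mathcal M-\mathcal N)(z_+)-\mathcal M(z_-),$$
which is positive unless $(a,b)=0$. ∎

**Lemma A.4.** *If $0<\beta<\alpha_c$, then $P^m\approx\hat P$ and $\Theta^m\approx\hat M$.*

*Proof.* We use the mutual information formula of Reeves [11, Corollary 1], through the block-diagonal embedding of [11, Proposition 1] with the row type as side information. In our notation it reads as follows.

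Suppose one observes $YR^{1/2}+Z'$ and $Y\Delta^\top+Z$, where $R\succ0$ and $Z'$ is independent standard Gaussian noise. Let $I_d(R)$ be the mutual information between these observations and $(Y,\Delta)$. Then $f_d(R)=\frac\beta2\operatorname{tr}((R+\Sigma)\Pi)-I_d(R)/d$ converges to
$$f(R)=\max_{\substack{0\preceq Q\preceq\beta\Pi\\0\preceq G\preceq\Sigma}}\ \inf_{R_1,R_2\succeq0}\Big\{\beta\psi_1(R+R_1)+\psi_2(R_2)+\tfrac12\operatorname{tr}(QG-R_1Q-R_2G)\Big\}.$$
Here $\psi_1,\psi_2$ are the convex functions vanishing at zero with $2\nabla\psi_1=q$ and $2\nabla\psi_2(Q)=\Sigma-(\Sigma^{-1}+Q)^{-1}$.

For fixed $G$, convexity shows that $Q=\beta q(R+G)\succ0$ is optimal. For fixed $Q\succ0$, the only optimal $G$ is $2\nabla\psi_2(Q)$. Some maximizer therefore solves (2), with $A=R+G$ and with $R$ in place of $A_0$. At that point
$$f(R)=\beta\psi_1(R+G)+\psi_2(Q)-\tfrac12\operatorname{tr}(QG).$$
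For $R$ near $A_0$, this solution is unique and smooth in $R$ by Appendix A.2. Hence $\nabla f(R)=Q/2$.

The functions $f_d$ are convex, so their gradients converge to $\nabla f$. By the I-MMSE identity [11, (17a)], the posterior mean of $Y$ in this model has expected squared norm tending to $\operatorname{tr}Q$.

Return to our model. Rotate so that $M_0$ is supported on the first $K$ coordinates, and reveal the first $K$ rows of $\Delta$. The first $K$ columns of $X$ then form a linear channel for $Y$ with matrix $A_0+o_{\mathbb P}(1)$. W.h.p. it is less informative than the channel with $R=A_0+\epsilon I$. Letting $\epsilon\downarrow0$ gives $\limsup_d\mathbb E\|\hat P\|^2\le\operatorname{tr}Q$.

Since $P^m$ is a function of $X$, Lemma A.1 gives
$$\mathbb E\|\hat P-P^m\|^2=\mathbb E\|\hat P\|^2-2\,\mathbb E\langle y\cdot p^m\rangle+\mathbb E\|P^m\|^2\le\operatorname{tr}(Q-Q_m)+o(1).$$
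This proves $P^m\approx\hat P$.

Gaussian conjugacy gives $\mathbb E[M\mid X,Y]=\Theta(Y)$, and $D(Y)\to\Sigma^{-1}+\beta\Pi$. Averaging over $Y$ given $X$ yields $\hat M\approx\Theta(\hat P)\approx\Theta(P^m)\approx\Theta^m$. ∎

## Appendix B. Limitations and future directions

The results concern prototype classifiers, isotropic Gaussian noise, and known $\pi$ and $\Sigma$. They do not cover AnCon's original threshold rule as a positive result, nor the training of deep networks. The schedule is independent of dimension, but its length is not explicit, and we do not know whether gradual admission is necessary.

For $\alpha\ge\alpha_c$, Theorem 3.2 still gives local contraction at the AMP limit whenever that limit is stable. We do not show that voting reaches it from the source model. Some restriction is expected, since mixtures with many classes have a regime where Bayes-optimal inference is conjectured to be computationally hard [8]. Whether anchored voting can match AMP beyond a phase transition remains open.
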